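# Subspace SGD with Distillation: The Minimax Communication Cost of Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much communication distributed learning needs in order to generalize as well as optimally early-stopped SGD. Guarantees for sparsified SGD with error feedback grow linearly with the dimension $d$, although an early-stopped model has far fewer degrees of freedom. We consider least squares with an unknown input distribution, under the standard capacity and source conditions with exponents $\gamma$ and $r$, where $2r+\gamma>1$. Suppose that $N$ samples are divided among $P$ processors and that the dimension is high. For $r\le 1$ and every $P$, we show that
$$\widetilde\Theta\big(PN^{\gamma/(2r+\gamma)}+N^{2r\gamma/(2r+\gamma)}\big)$$
bits in total are necessary and sufficient to attain the centralized rate. We also determine the minimax risk for every smaller budget. For $r>1$, the same cost formula holds outside one explicit interval of $P$. The upper bounds are independent of $d$ and are attained by one-pass SGD in independent random subspaces. The lower bounds hold for all interactive protocols.

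## 1 Introduction

Data parallel stochastic gradient descent (SGD) shares computation among $P$ processors, but they must exchange $d$-dimensional vectors. Sparsification shortens each message to $k$ coordinates. Error feedback then removes the resulting loss from the leading term of the convergence rate [2].

Murata and Suzuki [1] pointed out that this asymptotic guarantee may be insufficient. Training is usually stopped early for the sake of generalization, and the compression error can still dominate at that time. They asked how little communication preserves the rate of uncompressed SGD, and reduced the known requirement by Nesterov's acceleration. Their analysis also showed that independent compression errors decrease by a factor $1/P$.

Their cost is proportional to $d$. Early stopping, however, is most useful when $d$ is very large. At stopping time $1/\lambda$, the complexity of the fitted model is measured by the *effective dimension* $d_\lambda=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$, where $\Sigma$ is the input covariance. One would like to pay for $d_\lambda$ coordinates only. The obstacle is that the relevant eigenvectors of $\Sigma$ are unknown, and transmitting even one of them takes $d$ numbers.

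We resolve this question in the standard model of early stopping, least squares under capacity and source conditions. There, optimally stopped SGD attains the minimax excess risk $N^{-2r/(2r+\gamma)}$ [6, 7, 8].

**Main contribution.** We construct Subspace SGD (Sub-SGD) and a version with distillation (Sub-SGD-D), and prove matching lower bounds. Let $n=N/P$.

> Let $(1-\gamma)/2<r\le1$, and let $d$ be at least a sufficiently large constant multiple of $N$. For all $n$, $P$ and $B\ge1$, the minimax excess risk of protocols that broadcast $B$ bits in total is, up to logarithmic factors,
> $$N^{-\frac{2r}{2r+\gamma}}+(nB)^{-\frac r{r+\gamma}}+B^{-\frac{2r\wedge1}{\gamma}}.$$

The centralized rate therefore costs one effective dimension per processor, plus one description of the predictor. Table 1 compares this with earlier bounds.

| Method | Total communication | $r=1,\ \gamma=1/2$ |
|---|---|---|
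| Error feedback [1] | at least $Pd$ | at least $Pd$ |
| Averaging local estimators [11, 12] | $Pd$ | $Pd$ |
| Shared random features [13, 14] | $PN^{\frac{1+\gamma(2r-1)}{2r+\gamma}}$ | $PN^{3/5}$ |
| Shared data-dependent features [13, 15] | $PN^{\frac{2r+\gamma-1}{2r+\gamma}}$ | $PN^{3/5}$ |
| **This paper, upper and lower bound** | $PN^{\frac{\gamma}{2r+\gamma}}+N^{\frac{2r\gamma}{2r+\gamma}}$ | $PN^{1/5}+N^{2/5}$ |

*Table 1: Communication required by each guarantee for the centralized rate when $1/2\le r\le1$. Logarithmic factors and the restrictions that earlier results place on $P$ are ignored.*

**Related Work.** Later accelerated and momentum methods [3, 4, 5] strengthen the theory of compressed optimization. They cover more objectives than we do, but their costs remain linear in $d$. Yue et al. [17] replace $d$ by trace-type quantities of the Hessian in optimization bounds. Acharya et al. [16] learn linear models with sublinear communication by passing a compressed iterate between machines, without capacity or source conditions.

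The closest minimax result is due to Zhu and Lafferty [9]; see also [10]. They treat a Gaussian sequence model, in which the basis is known. In our notation, their rate has the same first two terms as ours, and its third term is $B^{-2r/\gamma}$. We show that an unknown design leaves the first two terms unchanged, while the third stops improving at $r=1/2$.

For an unknown design, the methods in Table 1 exchange either full estimators or the coefficients of one common set of features. When $r>1/2$, that set is polynomially larger than the effective dimension.

Several of our ingredients are known. SGD on a Gaussian sketch is analysed in [18], averaging over projections in [19], and the ridge-like mean of a projection in [20]. Distillation goes back to [21], and approximation by about $d_\lambda$ random features appears in [22]. Our SGD lemma combines arguments of [23, 24], and our Fisher information bound follows [25, 26]. The lower bounds use standard tools. The main new point is that they can be attained without knowing $\Sigma$.

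## 2 Notation and Assumptions

Each of $P$ processors holds $n$ samples $(a,y)\in\mathbb R^d\times\mathbb R$. All $N=nP$ samples are i.i.d. Let $F(x)=\mathbb E(\langle a,x\rangle-y)^2$ and $\Sigma=\mathbb E\,aa^\top$. We write $\|v\|_A^2=\langle v,Av\rangle$ and
$$R_\lambda=\lambda(\Sigma+\lambda)^{-1}.$$
We fix an eigenbasis of $\Sigma$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. "Diagonal" always refers to this basis.

**Assumption 1.** $\|a\|\le1$ and $y=\langle a,x_*\rangle+\xi$, where $\mathbb E[\xi\mid a]=0$ and $\mathbb E[\xi^2\mid a]\le1$.

**Assumption 2 (Capacity).** $\mu_j\le j^{-1/\gamma}$ for all $j$, where $\gamma\in(0,1)$.

**Assumption 3 (Source).** $\Sigma^{1/2}x_*=\Sigma^ru$ for some $\|u\|\le1$, where $2r+\gamma>1$.

The excess risk is $F(x)-F(x_*)=\|x-x_*\|_\Sigma^2$. We will use
$$d_\lambda\le\int_0^\infty\frac{dt}{1+\lambda t^{1/\gamma}}\le\frac{\lambda^{-\gamma}}{1-\gamma},\qquad \|R_\lambda^{t}\Sigma^b\|\le\lambda^{t\wedge b}\quad(t,b>0).\tag{1}$$
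The second bound follows eigenvalue by eigenvalue from $\mu_j\le 1$.

As in [1], processors communicate by broadcast. A *protocol* may use public randomness. The transcript and this randomness determine who speaks next, when the protocol stops, and the output $\hat x$. Each bit may also depend arbitrarily on the speaker's data.

The *cost* of a protocol is the expected total number of bits, and its *risk* is $\mathbb E[F(\hat x)-F(x_*)]$. Both are maximized over the distributions satisfying Assumptions 1–3. A protocol knows $r$ and $\gamma$, but not $\Sigma$.

For a target risk $\varepsilon$, put
$$q=\varepsilon^{-\gamma/(2r)}.$$
By (1), this bounds the order of the effective dimension at the stopping time $\varepsilon^{-1/(2r)}$. Constants in $\lesssim$ depend only on $r$ and $\gamma$. Tildes hide powers of $\log(1/\varepsilon)$ or $\log N$, and never hide a dependence on $d$.

## 3 Proposed Algorithm

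The algorithms combine three techniques.

**Fixed random subspaces.** Random sparsification draws a new mask at every iteration. We draw a public matrix $S\in\mathbb R^{d\times k}$ with i.i.d. $\mathcal N(0,1/k)$ entries, called a *sketch*, and keep it for a whole run. Only $k$ coefficients are trained. A weight decay $\lambda$ plays the role of the inverse stopping time.

> **Algorithm 1:** Run$(S,z,\lambda,T)$, with $T$ even
>
> 1. Set $w_0=0$.
> 2. For $t=1,\dots,T$, take an unused sample with input $a_t$ and prescribed label $z_t$.
>    - Set $\phi_t=S^\top a_t$. If $\|\phi_t\|^2>2$, replace $\phi_t$ by $0$.
>    - Set $w_t=w_{t-1}-\frac16\big[(\langle\phi_t,w_{t-1}\rangle-z_t)\phi_t+\lambda w_{t-1}\big]$.
> 3. Return $\bar w=\frac2T\sum_{t>T/2}w_t$.

If a processor exhausts its samples, it hands the run to the next processor by broadcasting $w_t$ and the partial sum for $\bar w$. Given a tolerance $\tau$, every transmitted coordinate, including those of the output, is rounded to a multiple of $h=\sqrt{\tau/k}/(3T)$. We denote the resulting output by $\hat w$.

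**Independent subspaces.** A sketch of size about $d_\lambda$ is too small to represent a smooth target accurately. Its error, however, is largely a centered fluctuation. We therefore average $G$ runs that use independent sketches and disjoint data. Repeating this on the residual reduces the remaining bias.

> **Algorithm 2:** Sub-SGD$(\lambda,k,T,G,J)$
>
> 1. Set $x_0=0$.
> 2. For $j=1,\dots,J$:
>    - For $g=1,\dots,G$ in parallel, draw a new sketch $S_g$ and broadcast $\hat w_g=\mathrm{Run}(S_g,\ y-\langle a,x_{j-1}\rangle,\ \lambda,T)$.
>    - Set $x_j=x_{j-1}+\frac1G\sum_gS_g\hat w_g$.
> 3. Return $x_J$.

**Distillation.** With few processors, averaging alone is too expensive. Each processor then has many samples, which it can use to compress more accurately. It first trains an uncompressed local model. It then fits a sketch to that model's predictions. These labels are noiseless, so the second fit can use a much smaller weight decay $\rho$.

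> **Algorithm 3:** DistilledRound$(x,\lambda,\rho,k,T,G)$
>
> 1. For $g=1,\dots,G$ in parallel, using $2T$ unused samples of a single processor:
>    - Compute $v_g=\mathrm{Run}(I_d,\ y-\langle a,x\rangle,\ \lambda,T)$ locally, without rounding.
>    - Draw a new sketch $S_g$ and broadcast $\hat w_g=\mathrm{Run}(S_g,\ \langle a,v_g\rangle,\ \rho,T)$.
> 2. Return $x^+=x+\frac1G\sum_gS_g\hat w_g$.

**Proposed Algorithm: Sub-SGD-D.** Starting from $0$, perform one distilled round with parameters $(\lambda_0,\rho_0,G_0)$, followed by $J$ distilled rounds with parameters $(\lambda,\rho,G)$. In the first round, a few processors describe a strongly regularized model with high precision. In later rounds, many processors describe small corrections with low precision. The parameters are given in Appendix B.2.

*Remark (Why the first model is strongly regularized).* Later rounds cannot remove noise in directions whose eigenvalues are below $\lambda$. Taking $\lambda_0=\lambda G/G_0$ keeps this part of the first round's noise at the final accuracy, although that round uses fewer samples.

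## 4 Convergence Analysis

Proofs are in Appendices A and B. Let $0<\tau\le1/e$ and $0<\lambda\le1$. We call $(k,T)$ *admissible for $\lambda$* if $T$ is even and
$$k\ge4d_\lambda+32\ln\frac1{\lambda\tau},\qquad T\ge\frac6\lambda\ln\frac1\tau .$$
The first proposition says that a run acts on average like a ridge step for the unknown $\Sigma$.

**Proposition 4.1 (One run).** *Suppose that Assumption 1 holds and that $(k,T)$ is admissible for $\lambda$. There is a diagonal matrix $M_\lambda$, depending only on $\Sigma,\lambda,k$, with $0\preceq M_\lambda\preceq I$ and $M_\lambda\preceq4R_\lambda$, for which the following holds. Run Algorithm 1 with a new sketch and labels $z=\langle a,\delta\rangle+\sigma\xi$, where $\delta$ is fixed and $\sigma\in\{0,1\}$. Put $f=\Sigma^{1/2}\delta$ and $e=f-\Sigma^{1/2}S\hat w-M_\lambda f$. Then*
$$\|\mathbb Ee\|^2\lesssim\tau(1+\|f\|^2),\qquad \mathbb E\|e\|^2\lesssim\|f\|_{R_\lambda}^2+\frac{\sigma^2k}T+\tau(1+\|f\|^2).$$

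Averaging gives a guarantee for every covariance and every target.

**Theorem 4.2 (Sub-SGD).** *Under the same conditions, let $f_0=\Sigma^{1/2}x_*$. For a constant $C_J$ depending only on $J$,*
$$\mathbb E[F(x_J)-F(x_*)]\le C_J\Big(\|R_\lambda^Jf_0\|^2+\frac k{GT}+\frac{\|f_0\|^2_{R_\lambda}}G+\tau(1+\|f_0\|^2)\Big).$$

*Remark.* The first two terms correspond to the usual bias and variance bounds at stopping time $1/\lambda$. The third is the compression error, and it is at most $\lambda\|x_*\|^2/G$. For $G=P$ it has the factor $1/P$ found in [1], with no power of $d/k$.

**Proposition 4.3 (Distilled round).** *Suppose that Assumption 1 holds, that $\rho\le\lambda\le1$, and that $(k,T)$ is admissible for $\rho$. Put $f=\Sigma^{1/2}(x_*-x)$ and $U_\lambda(f)=\langle f,(\Sigma+\lambda)^{-1}f\rangle$. Then*
$$\Sigma^{1/2}(x_*-x^+)=Wf+\Sigma^{1/2}\nu+e.$$
*Here $W$ is a deterministic diagonal matrix, independent of $x$, with $0\preceq W\preceq I$ and $W\preceq5R_\lambda$. Moreover,*
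$$\mathbb E\|\nu\|^2_{\Sigma+\lambda}\lesssim\frac{d_\lambda+U_\lambda(f)}{GT},\qquad
\mathbb E\|e\|^2\lesssim\frac\rho G\Big(U_\lambda(f)+\frac{d_\lambda}{\lambda T}\Big)+\tau(1+\|f\|^2).$$

These results lead to the main upper bound.

**Theorem 4.4 (Communication cost).** *There is $C=C(r,\gamma)$ with the following property. For all $d,n,P$ and $\varepsilon\le1/C$ with $N\ge Cq/\varepsilon$, either Sub-SGD or Sub-SGD-D attains risk at most $\varepsilon$ at cost*
$$\widetilde O\Big(\frac{q^2}{n\varepsilon}+q+\varepsilon^{-\gamma}+\frac{n^{\gamma}}{n\varepsilon}\Big).\tag{2}$$
*It uses each sample at most once and takes $\widetilde O(n+\varepsilon^{-1/(2r)})$ parallel gradient steps.*

*Remark.* The last term of (2) is at most the first if $n\le\varepsilon^{-1/r}$. It is at most the third if $n\ge1/\varepsilon$. When $r\le1$, one of these conditions always holds.

**Statistical View: Same Rate as Uncompressed SGD.** The sample condition allows $\varepsilon\asymp N^{-2r/(2r+\gamma)}$, with no logarithmic loss. Up to logarithms, the number of parallel steps is the length of one pass plus the stopping time.

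**Per Iteration View: No Factor $d$.** At this accuracy, $q\asymp N\varepsilon$ and the first term of (2) is of order $Pq$. Whenever that term dominates, the cost amounts to $\widetilde O(P\varepsilon)$ bits per processor for each of the $n$ iterations of a pass.

## 5 Lower Bounds

**Theorem 5.1.** *There is $c=c(r,\gamma)>0$ with the following property. Let $\varepsilon\le c$ and $d\ge q\vee\varepsilon^{-\gamma}$. If a protocol has risk at most $\varepsilon$ and cost $B$, then*
$$N\ge\frac{cq}\varepsilon,\qquad B\ge c\Big(\frac{q^2}{n\varepsilon}+q+\varepsilon^{-\gamma}\Big).$$

The proof is in Appendix C. The term $\varepsilon^{-\gamma}$ does not improve with $r$. Even the top eigenvector of $\Sigma$ takes this many bits to describe when the eigenbasis is unknown.

**Corollary 5.2 (Minimax cost and risk).** *Let $d\ge CN$, with $C=C(r,\gamma)$ sufficiently large.*

*(i) Suppose that $r\le1$, or that $P$ lies outside the interval $\big(N^{\frac\gamma{2r+\gamma}},N^{\frac{2r+\gamma-2}{2r+\gamma}}\big)$. For large $N$, the least cost of attaining risk $CN^{-2r/(2r+\gamma)}$ is*
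$$\widetilde\Theta\Big(PN^{\frac\gamma{2r+\gamma}}+N^{\frac{2r\gamma}{2r+\gamma}}\Big).$$

*(ii) Suppose that $r\le1$. For every $B\ge1$, the least risk attainable at cost $B$ is*
$$\widetilde\Theta\Big(N^{-\frac{2r}{2r+\gamma}}+(nB)^{-\frac r{r+\gamma}}+B^{-\frac{2r\wedge1}\gamma}\Big).$$

*Proof.* In (i), the stated conditions give $n\lesssim\varepsilon^{-1/r}$ or $n\gtrsim1/\varepsilon$. The last term of (2) is then redundant, so Theorems 4.4 and 5.1 match.

For (ii), solve the conditions of both theorems for $\varepsilon$. Only values $\varepsilon\gtrsim N^{-2r/(2r+\gamma)}$ are needed. For these, $q\vee\varepsilon^{-\gamma}\lesssim N$, so the dimension condition holds. If the resulting upper bound is not small, output $0$, whose risk is at most $1$. ∎

## 6 Conclusion

For least squares with an unknown design, the communication needed to generalize like early-stopped SGD does not grow with the ambient dimension. We determined it up to logarithmic factors for all numbers of processors and all budgets when $r\le1$.

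For $r>1$, our bounds can differ polynomially when $\varepsilon^{-1/r}<n<1/\varepsilon$, and that range remains open. Unlike [1], our analysis relies on the squared loss and on identically distributed local data. A step with a dense sketch also takes $O(dk)$ arithmetic operations.

## A Analysis of Sub-SGD

### A.1 Analysis for Fixed Features

**Lemma A.1.** *Let $(\phi_t,g_t,\xi_t)$ be i.i.d. with $\|\phi\|^2\le2$, $\mathbb Eg^2<\infty$, $\mathbb E[\xi\mid\phi,g]=0$ and $\mathbb E[\xi^2\mid\phi,g]\le\sigma^2$. Run the recursion of Algorithm 1 with $z_t=g_t+\xi_t$, $\lambda\le1$ and $T\ge6/\lambda$. Put*
$$K=\mathbb E\phi\phi^\top,\quad H=K+\lambda,\quad w^\circ=H^{-1}\mathbb E[g\phi],\quad A=\min_w\big\{\mathbb E(g-\langle\phi,w\rangle)^2+\lambda\|w\|^2\big\}.$$
*Then $\mathbb E\bar w=(I-Q)w^\circ$, where $Q$ is a polynomial in $H$ with $\|Q\|^2\le e^{-\lambda T/6}$. Moreover,*
$$\mathbb E\|\bar w-\mathbb E\bar w\|_H^2\le\frac{6\sigma^2\operatorname{tr}(KH^{-1})+32A/\lambda}T.$$

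*Proof.* Let $\eta=1/6$. Let $\zeta_t$ be $(z_t-\langle\phi_t,w_{t-1}\rangle)\phi_t$ minus its conditional mean given the past. Then
$$w_t-w^\circ=(I-\eta H)(w_{t-1}-w^\circ)+\eta\zeta_t.$$
This gives the mean, with $Q=\frac2T\sum_{t>T/2}(I-\eta H)^t$.

Unrolling also gives $\bar w-\mathbb E\bar w=\sum_tL_t\zeta_t$. Each $L_t$ is $2\eta/T$ times a sum of distinct powers of $I-\eta H$, so $0\preceq L_t\preceq\frac2TH^{-1}$. Since martingale differences are orthogonal,
$$\mathbb E\|\bar w-\mathbb E\bar w\|_H^2\le\frac4{T^2}\sum_t\mathbb E\big[(z_t-\langle\phi_t,w_{t-1}\rangle)^2\|\phi_t\|^2_{H^{-1}}\big].\tag{3}$$

By linearity, $w_t=w_t'+w_t''$, where the two sequences use the labels $g_t$ and $\xi_t$ respectively. Given all the pairs $(\phi_i,g_i)$, the first sequence is fixed and the second is centered. Hence their contributions to (3) add.

*Noise part.* Put $H_t=\phi_t\phi_t^\top+\lambda\preceq3I$. Then $(I-\eta H_t)^2\preceq I-\eta H_t$. If $\mathbb Ew''_{t-1}w''^\top_{t-1}\preceq\eta\sigma^2I$, it follows that
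$$\mathbb Ew_t''w_t''^\top\preceq\eta\sigma^2(I-\eta H)+\eta^2\sigma^2K\preceq\eta\sigma^2I.$$
So this bound holds for all $t$. The noise part of each summand in (3) is therefore at most $(1+2\eta)\sigma^2\operatorname{tr}(KH^{-1})$.

*Noiseless part.* The loss $l_t(w)=\frac12(g_t-\langle\phi_t,w\rangle)^2+\frac\lambda2\|w\|^2$ is convex, nonnegative and $3$-smooth. Thus $\|\nabla l_t\|^2\le6l_t$, and
$$\|w_t'-w^\circ\|^2\le\|w'_{t-1}-w^\circ\|^2-\eta\, l_t(w'_{t-1})+2\eta\, l_t(w^\circ).$$
We have $\mathbb El_t(w^\circ)=A/2$ and $6\|w^\circ\|^2\le6A/\lambda\le TA$. Summing yields
$$\sum_t\mathbb E(g_t-\langle\phi_t,w'_{t-1}\rangle)^2\le4TA.$$
Insert both parts into (3), using $\|\phi_t\|^2_{H^{-1}}\le2/\lambda$ for the noiseless one. ∎

### A.2 Analysis of the Sketch

**Lemma A.2.** *Let $k\ge4d_\lambda+4$, $X=\Sigma^{1/2}S$ and $R_S=\lambda(XX^\top+\lambda)^{-1}$. Then $M_\lambda=\mathbb ER_S$ is diagonal, $0\preceq M_\lambda\preceq I$, and $M_\lambda\preceq4R_\lambda$.*

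*Proof.* In the eigenbasis, the rows $S_j$ of $S$ are independent $\mathcal N(0,I_k/k)$ vectors. Flipping the sign of one row shows that the off-diagonal entries of $M_\lambda$ vanish. Also $0\preceq R_S\preceq I$.

Fix $j$ with $\mu_j>0$, and put $D=\lambda+\sum_{i\ne j}\mu_iS_iS_i^\top$. The Sherman–Morrison formula gives
$$(R_S)_{jj}=(1+\mu_jS_j^\top D^{-1}S_j)^{-1}.$$
Let $\mathcal I=\{i\ne j:\mu_i\ge\lambda\}$. Then $|\mathcal I|\le2d_\lambda$ and $\sum_{\mu_i<\lambda}\mu_i\le2\lambda d_\lambda$.

Let $v$ be the component of $S_j$ orthogonal to all $S_i$ with $i\in\mathcal I$. By Cauchy–Schwarz, $\|v\|^4\le(S_j^\top D^{-1}S_j)(v^\top Dv)$. Hence
$$(R_S)_{jj}\le\frac{v^\top Dv}{\mu_j\|v\|^4}.$$
The rows outside $\mathcal I\cup\{j\}$ are independent of $v$, so
$$\mathbb E[v^\top Dv\mid v]\le(\lambda+2\lambda d_\lambda/k)\|v\|^2\le\tfrac32\lambda\|v\|^2.$$
Since $k\|v\|^2\sim\chi^2_{k-|\mathcal I|}$, we have $\mathbb E\|v\|^{-2}=k/(k-|\mathcal I|-2)\le2$. Therefore
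$$(M_\lambda)_{jj}\le1\wedge\frac{3\lambda}{\mu_j}\le\frac{4\lambda}{\mu_j+\lambda}.$$
If $\mu_j=0$, the claim is immediate. ∎

### A.3 Rounding and Message Length

The update of Algorithm 1 is nonexpansive in $w$. A run has at most $T$ messages, and each rounding moves a vector by at most $h\sqrt k$. Consequently the iterates move by at most $Th\sqrt k$, and
$$\|\hat w-\bar w\|^2\le(3Th\sqrt k)^2=\tau.\tag{4}$$

Also $\|w_t\|\le\sum_{i\le t}|z_i|$ before rounding. Encode an integer $m$ with $O(\log(2+|m|))$ bits. If $\mathbb Ez^2=O(1)$, Jensen's inequality shows that each message has expected length
$$O(k\log(kT/\tau)).\tag{5}$$

### A.4 Analysis of the Averaged Runs

**Proof of Proposition 4.1.** Take $X$, $R_S$ and $M_\lambda$ from Lemma A.2, and condition on $S$. Let $g=\langle a,\delta\rangle$, and let $\psi=S^\top a$ be the feature before truncation. Let $w$ minimize
$$\mathbb E(g-\langle\psi,w\rangle)^2+\lambda\|w\|^2=\|f-Xw\|^2+\lambda\|w\|^2.$$
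Then $f-Xw=R_Sf$, and the minimum value is $A_S=\langle f,R_Sf\rangle\le\|f\|^2$.

*Effect of truncation.* Let $\mathcal B=\{\|\psi\|^2>2\}$ and $\beta=\lambda^{-1}\mathbb E[\|\psi\|^2\mathbf 1_{\mathcal B}\mid S]$. Given $a$, the variable $\|\psi\|^2$ has law $\|a\|^2\chi_k^2/k$. Moreover, $\Pr(\chi_k^2>2k)\le e^{-k/8}$. Jensen's and Cauchy–Schwarz inequalities give
$$\mathbb E\beta+\mathbb E\beta^2\lesssim\lambda^{-2}e^{-k/16}\le\tau.\tag{6}$$

Apply Lemma A.1 to $\phi=\psi\mathbf 1_{\mathcal B^c}$, and use its notation. We have $X^\top X\preceq(1+\beta)H$ and $\|w^\circ\|_H^2=\mathbb Eg^2-A\le\|f\|^2$. Evaluating the truncated objective at $w$ gives $A\le2(1+\beta)A_S$.

Subtracting the two normal equations gives
$$H(w^\circ-w)=-\mathbb E[(g-\langle\psi,w\rangle)\psi\mathbf 1_{\mathcal B}\mid S].$$
By Cauchy–Schwarz, $\|w^\circ-w\|_H^2\le\beta A_S$.

Put $m_S=\mathbb E[\bar w\mid S]$. Since $\operatorname{tr}(KH^{-1})\le k$, $\lambda T\ge6$ and $\|Q\|^2\le\tau$, Lemma A.1 yields
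$$\|X(m_S-w)\|^2\lesssim(1+\beta)(\beta+\tau)\|f\|^2,$$
$$\mathbb E[\|X(\bar w-m_S)\|^2\mid S]\lesssim(1+\beta)\frac{\sigma^2k}T+(1+\beta)^2A_S.$$

*Combining the terms.* Write
$$e=(R_S-M_\lambda)f-X(\bar w-m_S)-X(m_S-w)-X(\hat w-\bar w).$$
The first two terms are centered. The last two have second moments $O(\tau(1+\|f\|^2))$, by (4), (6) and $\mathbb E\operatorname{tr}X^\top X\le1$. This proves the bound on $\mathbb Ee$.

Since $R_S^2\preceq R_S$, the first term has second moment at most $\mathbb EA_S\le4\|f\|_{R_\lambda}^2$. For the second term, use $A_S\le\|f\|^2$ wherever $A_S$ is multiplied by $\beta$ or $\beta^2$, and apply (6). ∎

**Proof of Theorem 4.2.** Let $f_j=\Sigma^{1/2}(x_*-x_j)$. Given the past, the $G$ runs of round $j$ are independent. By Proposition 4.1, $f_j=M_\lambda f_{j-1}+\bar e_j$, where
$$\mathbb E\|\bar e_j\|^2\lesssim\frac{\mathbb E\|f_{j-1}\|^2_{R_\lambda}+k/T}G+\tau(1+\mathbb E\|f_{j-1}\|^2).$$
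Put $\Delta_j=\mathbb E\|f_j-M_\lambda^jf_0\|^2$, so that $\Delta_0=0$. Both $M_\lambda$ and $R_\lambda$ are diagonal contractions. Hence
$$\mathbb E\|f_j\|^2_{R_\lambda}\le2\|f_0\|_{R_\lambda}^2+2\Delta_j,\qquad\mathbb E\|f_j\|^2\le2\|f_0\|^2+2\Delta_j.$$
It follows that
$$\Delta_j\lesssim\Delta_{j-1}+\frac{\|f_0\|^2_{R_\lambda}+k/T}G+\tau(1+\|f_0\|^2).$$
Iterate this $J$ times and use $\|M_\lambda^Jf_0\|\le4^J\|R_\lambda^Jf_0\|$. ∎

## B Analysis of Sub-SGD-D and the Total Cost

### B.1 Analysis of One Round

**Proof of Proposition 4.3.** The local run has $S=I_d$, so no truncation occurs. In Lemma A.1 we then have $K=\Sigma$ and, writing $U=U_\lambda(f)$,
$$\Sigma^{1/2}w^\circ=(I-R_\lambda)f,\qquad\|w^\circ\|^2\le U,\qquad A=\lambda U.$$
Thus $v_g=(I-Q)w^\circ-\nu_g$. The $\nu_g$ are independent and centered, with $\mathbb E\|\nu_g\|^2_{\Sigma+\lambda}\lesssim(d_\lambda+U)/T$.

Using $\lambda T\ge1$, $d_\lambda\le1/\lambda$ and $U\le\|f\|^2/\lambda$, we obtain
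$$\mathbb E\|v_g\|^2\lesssim U+\frac{d_\lambda}{\lambda T},\qquad\mathbb E\|v_g\|_\Sigma^2\lesssim1+\|f\|^2.\tag{7}$$

Now condition on all $v_g$. Apply Proposition 4.1 at level $\rho$ with $\delta=v_g$ and $\sigma=0$. It gives
$$\Sigma^{1/2}S_g\hat w_g=(I-M_\rho)\Sigma^{1/2}v_g-e_g,$$
with conditionally independent $e_g$. Let $\bar e$ and $\bar\nu$ denote averages over $g$. Since $\|\Sigma^{1/2}v_g\|^2_{R_\rho}\le\rho\|v_g\|^2$, (7) shows that $\bar e$ satisfies the bound claimed for $e$.

The stated decomposition holds with
$$W=I-(I-M_\rho)(I-R_\lambda),\qquad\nu=(I-M_\rho)\bar\nu,\qquad e=\bar e+(I-M_\rho)Q(I-R_\lambda)f.$$
All the matrices here are diagonal. We have $0\preceq W\preceq I$ and $W\preceq M_\rho+R_\lambda\preceq5R_\lambda$. The bound on $\nu$ follows from independence. The additional term in $e$ has squared norm at most $\tau\|f\|^2$. ∎

### B.2 Choice of Parameters

**Proof of Theorem 4.4.** It suffices to obtain risk $O(\varepsilon)$ and then rescale $\varepsilon$. Set
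$$\lambda=\varepsilon^{1/(2r)},\qquad\tau=\varepsilon,\qquad\ell=\ln(1/\varepsilon),\qquad J=\lceil r\rceil,\qquad f_0=\Sigma^ru.$$
Then $q=\lambda^{-\gamma}$. For a sketched run at level $t\le\lambda$, use
$$k(t)=\Big\lceil\frac{4t^{-\gamma}}{1-\gamma}+32\ln\frac1{t\varepsilon}\Big\rceil\lesssim t^{-\gamma}.$$
By (1), this meets the admissibility condition on $k$.

**Case 1: $r\le1/2$ or $n\le q/\lambda$.** We use Sub-SGD. Put $s=2r\wedge1$. Let $T$ be the smallest even integer that is at least
$$(6\ell/\lambda)\vee(n\wedge q\lambda^{-s}),$$
and let $G=\lceil q/(\varepsilon T)\rceil$.

Since $s+\gamma>1$, we have $T\le2q\lambda^{-s}$ for small $\varepsilon$. Together with $\lambda^s\ge\varepsilon$, this gives
$$\frac{\lambda^s}{2\varepsilon}\le G\le\frac{2q}{\varepsilon T}.$$
By (1), $\|R_\lambda^Jf_0\|^2\le\varepsilon$ and $\|f_0\|^2_{R_\lambda}\le\lambda^s$. Theorem 4.2 therefore gives risk $O(\varepsilon)$.

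The algorithm needs $JGT\le2Jq/\varepsilon$ samples. Assign them to the runs consecutively along the processors. There are at most $JG+JGT/n$ messages, which is
$$O\Big(\frac q{n\varepsilon}+\frac{\lambda^s}\varepsilon\Big).$$
The second term equals $1$ if $r\le1/2$. Otherwise it is at most the first, because $n\le q/\lambda$. The proof of Theorem 4.2 shows that $\mathbb Ez^2=O(1)$ in every run. By (5), the cost is $O(\ell(q^2/(n\varepsilon)+q))$.

Within a round, each processor first works on the runs that begin with it. It then works on the at most one run that it inherits. A round thus takes at most $n+T=\widetilde O(n+1/\lambda)$ parallel steps.

**Case 2: $r>1/2$ and $n>q/\lambda$.** We use Sub-SGD-D. Let $T$ be the largest even integer not exceeding $(n/2)\wedge(q/\varepsilon)$. Set
$$G=\Big\lceil\frac q{\varepsilon T}\Big\rceil,\quad\rho_0=\varepsilon\vee\frac{6\ell}T,\quad G_0=\Big\lceil\frac{\rho_0}\varepsilon\Big\rceil,\quad\lambda_0=\frac{\lambda G}{G_0},\quad\rho=\lambda\wedge\frac{\rho_0}\lambda.$$

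Here $\varepsilon\le\lambda$, so $T\ge\frac14(n\wedge q/\varepsilon)\ge q/(4\lambda)$. For small $\varepsilon$, we have $24\ell\le q$ and $2q\lambda\le1$. These facts imply
$$G_0\le G\le\frac{2q}{\varepsilon T}\le2qG_0,\qquad\frac{6\ell}T\le\rho_0\le\rho\le\lambda\le\lambda_0\le1.\tag{8}$$
So Proposition 4.3 applies to every round.

Each processor holds at least $n/(4T)$ disjoint blocks of $2T$ samples. The $G_0+JG$ required blocks therefore exist when $N\ge Cq/\varepsilon$. Each round takes at most $n$ parallel steps.

*The first round.* Since $r>1/2$, we have $U_{\lambda_0}(f_0)\le1$. Also $d_{\lambda_0}\lesssim q$ and $q/(\lambda_0T)\le4$. Proposition 4.3 gives the residual $f_1=W_0f_0+\Sigma^{1/2}\nu+e$, with
$$\mathbb E\|\nu\|^2\lesssim\frac q{\lambda_0G_0T}=\frac q{\lambda GT}\le\frac\varepsilon\lambda,\qquad\mathbb E\|e\|^2\lesssim\frac{\rho_0}{G_0}+\varepsilon\lesssim\varepsilon.$$
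In particular $\mathbb E\|f_1\|^2=O(1)$. Since $\|R_\lambda\Sigma^{1/2}\|^2\le\lambda$, (1) yields
$$\mathbb E\|R_\lambda^Jf_1\|^2\lesssim\varepsilon.\tag{9}$$

Next, $W_0\preceq5R_{\lambda_0}$ and $\varepsilon/\lambda=\lambda^{2r-1}$. Therefore
$$\mathbb EU_\lambda(f_1)\lesssim\|R_{\lambda_0}\Sigma^{r-1/2}u\|^2+\frac\varepsilon\lambda\lesssim\bar U,\qquad\bar U:=\lambda_0^{(2r-1)\wedge1}.$$
The parameters satisfy
$$\rho\bar U/G\le\varepsilon.\tag{10}$$
For $r\le1$, this follows from $\rho\le\lambda$ and $\bar U\le\lambda^{2r-1}G$. For $r>1$, we have $\rho\le\rho_0/\lambda$ and $\bar U=\lambda G/G_0$, so the left side is at most $\rho_0/G_0\le\varepsilon$.

*The later rounds.* These rounds share one matrix $W$. Let their residuals be $f_2,\dots,f_{J+1}$. We have $1/T\le\rho\le\lambda$ and $q/(GT)\le\varepsilon$, so Proposition 4.3 gives
$$\mathbb E\|f_{j+1}-Wf_j\|^2\lesssim\varepsilon(1+\mathbb E\|f_j\|^2)+\frac\rho G\mathbb EU_\lambda(f_j).$$
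Put $\Delta_j=\mathbb E\|f_{j+1}-W^jf_1\|^2$, so that $\Delta_0=0$. Since $W$ is a diagonal contraction,
$$\mathbb EU_\lambda(f_j)\lesssim\bar U+\Delta_{j-1}/\lambda,\qquad\mathbb E\|f_j\|^2\lesssim1+\Delta_{j-1}.$$
By (10), $\Delta_j\lesssim\Delta_{j-1}+\varepsilon$, and hence $\Delta_j\lesssim\varepsilon$ for all $j\le J$. With (9), we conclude that
$$\mathbb E\|f_{J+1}\|^2\le2\cdot25^J\,\mathbb E\|R_\lambda^Jf_1\|^2+2\Delta_J\lesssim\varepsilon.$$

*The cost.* By (7), the labels of every sketched run have bounded second moment. By (5), the cost is $O(\ell(G_0\rho_0^{-\gamma}+G\rho^{-\gamma}))$. From (8),
$$G\rho^{-\gamma}\le Gq+\frac Gq\rho_0^{-\gamma}\le Gq+2G_0\rho_0^{-\gamma}.$$
Finally, $T\ge\frac14(n\wedge q/\varepsilon)$ gives
$$Gq\lesssim\frac{q^2}{n\varepsilon}+q,\qquad G_0\rho_0^{-\gamma}\le\frac{2\rho_0^{1-\gamma}}\varepsilon\lesssim\frac{(\varepsilon+\ell/n)^{1-\gamma}}\varepsilon.$$
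These bounds prove (2). ∎

## C Analysis of the Lower Bounds

Let $\Pi$ be the transcript. All information quantities are in nats and are conditional on the public randomness. Complete transcripts form a prefix-free set, so $\mathsf H(\Pi)\le B\ln2$. This also holds when the distribution is drawn from a prior on the class. The instances below are padded with zeros to dimension $d$.

### C.1 The Cost of Estimation

Set $\kappa=(2\pi^2\varepsilon)^{1/(2r)}$ and $m=\lfloor\kappa^{-\gamma}\rfloor$. For small $\varepsilon$, we have $m\asymp q$ and $m\le d$. Let $\omega$ be uniform on $\{\pm1\}^m$, and take
$$a=\sqrt\kappa\,\omega,\qquad y=\langle\omega,\theta\rangle+\xi,\qquad\|\theta\|\le\kappa^r.\tag{11}$$
The noise $\xi$ is independent of $\omega$ and has density $1/(2\cosh^2t)$, whose variance is $\pi^2/12<1$.

Here $\Sigma=\kappa I_m$ and $x_*=\theta/\sqrt\kappa$, so Assumptions 1–3 hold. The excess risk is $\|\hat\theta-\theta\|^2$, where $\hat\theta$ consists of the first $m$ coordinates of $\sqrt\kappa\,\hat x$.

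**Lemma C.1.** *The Fisher information $\mathcal J(\theta)$ of the transcript satisfies $\operatorname{tr}\mathcal J(\theta)\le6nB\wedge4Nm$.*

*Proof.* Fix $\theta$. The data $\mathcal D_p$ of processor $p$ have score $Z_p=\sum_{i=1}^n2\tanh(\xi_i)\omega_i$. The transcript has score $\sum_p\mathbb E[Z_p\mid\Pi]$.

The datasets that produce a given transcript form a product set. So the $\mathcal D_p$ remain independent given $\Pi$, and for $p\ne p'$,
$$\mathbb E\big\langle\mathbb E[Z_p\mid\Pi],\mathbb E[Z_{p'}\mid\Pi]\big\rangle=\mathbb E\langle Z_p,Z_{p'}\rangle=0.$$
Thus $\operatorname{tr}\mathcal J=\sum_p\mathbb E\|\mathbb E[Z_p\mid\Pi]\|^2\le4Nm$.

Moreover, $\mathbb E\exp\langle v,Z_p\rangle\le\exp(2n\|v\|^2)$. The Donsker–Varadhan inequality, optimized over $v$ for each transcript, gives
$$\mathbb E\|\mathbb E[Z_p\mid\Pi]\|^2\le8n\,\mathsf I(\mathcal D_p;\Pi).$$
Since the datasets are independent, $\sum_p\mathsf I(\mathcal D_p;\Pi)\le\mathsf H(\Pi)\le B\ln2$. ∎

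We use the van Trees inequality [27]. For a smooth model and a smooth prior density $\varpi$ that vanishes on the boundary of a cube in $\mathbb R^m$, it states that
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{m^2}{\mathbb E\operatorname{tr}\mathcal J(\theta)+\int\|\nabla\varpi\|^2/\varpi}.$$
Give the coordinates of $\theta$ independent densities $b^{-1}\cos^2(\pi t/(2b))$ on $[-b,b]$, where $b=\kappa^r/\sqrt m$. The integral equals $m\pi^2/b^2=m^2/(2\varepsilon)$. Risk at most $\varepsilon$ therefore forces
$$B\ge\frac{m^2}{12n\varepsilon},\qquad N\ge\frac m{8\varepsilon}.\tag{12}$$

### C.2 The Cost of Description

**Lemma C.2.** *Let $v$ be uniform on the unit sphere of $\mathbb R^m$, and let $\hat v$ be determined by the transcript and the public randomness. If $\mathbb E\|\hat v-v\|^2\le1/8$, then $B\ge m/4-1$.*

*Proof.* With probability at least $1/2$, $\|\hat v-v\|\le1/2$. A ball of radius $1/2$ meets the sphere inside a cap $\{\langle v,v_0\rangle\ge\sqrt3/2\}$ with $\|v_0\|=1$. Such a cap has measure at most $e^{-3m/8}$. Fano's inequality gives
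$$\frac12\le\frac{B\ln2+\ln2}{3m/8}.$$
Rearranging proves the claim. ∎

**Proof of Theorem 5.1.** Inequality (12) gives the bound on $N$ and the first term of the cost.

For the second term, take $\theta=\kappa^rv$ in (11). Since $\varepsilon/\kappa^{2r}\le1/8$, Lemma C.2 gives $B\gtrsim q$.

For the third term, put $\rho=8\cdot4^r\varepsilon$ and $m=\lfloor\rho^{-\gamma}\rfloor\le d$. For small $\varepsilon$, we have $m\rho\le1/2$. Given a unit vector $v\in\mathbb R^m$, let $a=v$ with probability $1/2$. Let $a$ equal each standard basis vector of $\mathbb R^m$ with probability $\rho$, and let $a=0$ otherwise. Take $x_*=2^{-r}v$ and noiseless labels.

Then $\Sigma=\frac12vv^\top+\rho I_m$. Its top eigenvalue $\mu_1$ lies in $[1/2,1]$, and its other nonzero eigenvalues equal $\rho\le m^{-1/\gamma}$. The source vector has norm $2^{-r}\mu_1^{1/2-r}\le1$. Thus Assumptions 1–3 hold.

Let $\hat v$ consist of the first $m$ coordinates of $2^r\hat x$. The excess risk is at least
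$$\rho\,4^{-r}\|\hat v-v\|^2=8\varepsilon\|\hat v-v\|^2.$$
Drawing $v$ uniformly and applying Lemma C.2 gives $B\gtrsim\varepsilon^{-\gamma}$.

The cost is a maximum over the class, so it satisfies all three lower bounds. ∎
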